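# Local polynomial estimation for many strongly mixing data streams: the critical number of streams

Claude

*Autonomous unpublished manuscript*

**Abstract** A base station receives $N$ data streams of length $n$ and must estimate all their regression functions and derivatives at once. We ask how large $N$ may be when the joint process is stationary and its strong mixing coefficients are bounded by a function $a$ that decreases to zero and satisfies $a(2u)\ge c_0a(u)$. For bounded responses, regular designs and Hölder regression functions, the critical number of streams is $\prod_{j\le\log_2n}1/a(2^j)$, up to a factor $1+o(1)$ in the exponent. Below it, a one-pass local polynomial estimator is uniformly consistent over all streams. Above it, no estimator is consistent in the minimax sense. The same number is the threshold for the uniform law of large numbers over $N$ bounded functions. For $a(u)=a_0u^{-b}$ it is $n^{(b/2)\log_2n}$, whereas union bounds stop at $n^b$. If $b\ge2$ and $N$ is the $\theta$-th power of the critical number, $0<\theta<1$, the minimax exponent is that of one independent sample of size $n^{\sqrt{1-\theta}}$.

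## 1 Introduction

A network of sensors produces data that are dependent in time, arrive too fast to be stored, and come in many parallel streams. Amiri and Thiam (2018), whose motivating example is an array of ocean sensors reporting to a base station, deal with the first two features. Building on Vilar and Vilar (2000), they update a multivariate local polynomial fit window after window, and they obtain for weakly dependent data a normal limit of the kind known for independent data. Their analysis concerns one regression function at one point. The third feature raises a further question, because each sensor has its own regression function and the station needs all of them. How many streams of length $n$ can be handled at once, and how much accuracy is lost as their number $N$ grows?

For independent observations, $N$ streams cost a factor of order $\log N$ in sample size. Under absolute regularity, coupling with independent blocks still allows $N$ to be exponential in a power of $n$ (Berbee 1979; Yu 1994; see Deb and Mukherjee 2024 for recent maximal inequalities). No such coupling is available under the strong mixing condition of Rosenblatt (1956), which is standard both in kernel smoothing (Bosq 1998) and for high-dimensional time series (Chang et al. 2024). The usual remedy is to bound the deviation probability of one coordinate and multiply by $N$. This works well when the mixing coefficients decay at an exponential or stretched exponential rate (Merlevède et al. 2011). When they decay like $u^{-b}$, the one-coordinate bound contains a term of order $n^{-b}$, up to logarithms, both for means (Rio 2017, Chap. 6) and for medians of means (Lovas and Tukora 2026). The argument then stops at $N=n^b$. A similar union bound over a grid of points lies behind the dimension-dependent mixing conditions of Masry (1996) and Hansen (2008). Under the stronger $\rho$-mixing condition, the moment inequalities of Shao (1995) allow every fixed power of $n$.

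We determine the true limit when the joint process has strong mixing coefficients bounded by a function $a$ that tends to zero and satisfies $a(2u)\ge c_0a(u)$. Polynomial, logarithmic and slower rates are all covered. Each dyadic time scale $2^j\le n$ multiplies the admissible number of streams by $1/a(2^j)$. More precisely, the accuracy available from $m\le n^{1-c}$ observations of one stream can be secured for all streams as long as $N$ is below

$$
\prod_{m\le 2^j\le n}\frac1{a(2^j)},
$$

up to a factor $1+o(1)$ in the exponent, and this cannot be improved. In particular, every fixed power of $n$ is admissible, however slowly $a$ tends to zero. For bounded responses, regular designs and Hölder regression functions we deduce the threshold for consistency. For polynomial mixing with $b\ge2$ we also obtain the minimax exponent below the threshold. These results concern strong mixing of the joint process, not the $\Psi$-weak dependence used by Amiri and Thiam (2018).

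Several ingredients are classical. Taking a median of block estimates goes back to Nemirovsky and Yudin (1983), and Lerasle and Oliveira (2011) apply it to mixing data. The covariance inequality for Hilbert-valued variables is due to Dehling and Philipp (1982). Doubling arguments are standard for $\rho$-mixing sequences (Ibragimov 1975; Shao 1995), and Bradley (1990) showed that strong mixing amounts to $\rho$-mixing outside small sets. Our lower bound uses the tensorization of maximal correlation (Csáki and Fischer 1963). To our knowledge, the two main steps are new. The first applies the Hilbert-valued inequality to the normalized profile of the deviating coordinates, which shows that two successive stretches of time rarely deviate in the same coordinates. The second hides a long sensor outage among shorter outages of all lengths.

## 2 Locally weighted regression for many streams

### 2.1 Description of the model

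At time $t$ the station receives

$$
Z_t=\big((\mathbf X_{t,1},Y_{t,1}),\dots,(\mathbf X_{t,N},Y_{t,N})\big),\qquad (\mathbf X_{t,i},Y_{t,i})\in[0,1]^d\times\mathbb R .
$$

The process $(Z_t)_{t\in\mathbb Z}$ is strictly stationary and is observed for $t=1,\dots,n$. The dependence between sensors is arbitrary. Dependence in time is measured by

$$
\alpha(g)=\sup\big\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)| : E\in\sigma(Z_t,t\le0),\ F\in\sigma(Z_t,t\ge g)\big\}.
$$

The regression function of sensor $i$ is $r_i(\mathbf x)=\mathbb E(Y_{0,i}\mid\mathbf X_{0,i}=\mathbf x)$.

Fix a smoothness $s>0$, let $p$ be the largest integer smaller than $s$, and fix a multi-index $\mathbf k$ with $|\mathbf k|\le p$. The loss of estimators $\widehat{\partial^{\mathbf k}r_i}$ is

$$
D_n=\max_{i\le N}\ \sup_{\mathbf x\in[0,1]^d}\big|\widehat{\partial^{\mathbf k}r_i}(\mathbf x)-\partial^{\mathbf k}r_i(\mathbf x)\big| .
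$$

We cut the data into $B=\lfloor n/m\rfloor$ windows of width $m$,

$$
\mathbf W_w=(Z_{(w-1)m+1},\dots,Z_{wm}),\qquad w=1,\dots,B .
$$

### 2.2 Simultaneous regression estimation

Let $K$ be a bounded probability density supported in $[-1/2,1/2]^d$, and put $\mathbf v(\mathbf u)=(\mathbf u^{\mathbf j})_{|\mathbf j|\le p}$. Let $1/h$ be an integer, and divide $[0,1]^d$ into cubes of side $h$. For a sensor $i$ and a cube with centre $\mathbf x$, write $\mathbf u_t=(\mathbf X_{t,i}-\mathbf x)/h$ and

$$
S_w=\frac1{mh^d}\sum_tK(\mathbf u_t)\mathbf v(\mathbf u_t)\mathbf v(\mathbf u_t)^{\mathsf T},\qquad
T_w=\frac1{mh^d}\sum_tK(\mathbf u_t)\mathbf v(\mathbf u_t)Y_{t,i},
\tag{1}
$$

where $t$ runs over window $w$. The local polynomial fit in that window is $\tilde\beta_w=S_w^{-1}T_w$, taken to be $0$ if $S_w$ is singular. It estimates

$$
\beta=\big(h^{|\mathbf j|}\partial^{\mathbf j}r_i(\mathbf x)/\mathbf j!\big)_{|\mathbf j|\le p}.
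$$

Call a number a *central value* of $B$ real numbers if at least $B/4$ of them are not larger and at least $B/4$ are not smaller. The median is one example. Let $\widehat\beta$ be a coordinatewise central value of $\tilde\beta_1,\dots,\tilde\beta_B$. For $\mathbf y$ in the cube, define

$$
\widehat{\partial^{\mathbf k}r_i}(\mathbf y)=\partial_{\mathbf y}^{\mathbf k}\Big[\mathbf v\Big(\frac{\mathbf y-\mathbf x}h\Big)^{\mathsf T}\widehat\beta\Big].
\tag{2}
$$

## 3 Asymptotics in the number of sensors

The number $N=N_n$ and the law of the process may depend on $n$. The quantities $d$, $s$, $M\ge1$ and the function $a$ below are fixed.

### 3.1 Assumptions and main results

(A1) $\alpha(g)\le a(g)$ for all $g\ge1$, where $a:[1,\infty)\to(0,\infty)$ is nonincreasing, tends to zero, and satisfies $a(2u)\ge c_0a(u)$ for some $c_0>0$.

(A2) $|Y_{0,i}|\le1$, and $\mathbf X_{0,i}$ has a density with values in $[1/M,M]$ on $[0,1]^d$.

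(A3) For every $g\ge1$, the pair $(\mathbf X_{0,i},\mathbf X_{g,i})$ has a density bounded by $M$.

(A4) The derivatives of $r_i$ of order at most $p$ are bounded by $M$. Those of order $p$ are Hölder continuous with exponent $s-p$ and constant $M$.

Assumptions (A2)–(A4) are imposed for each $i$ and are customary in kernel estimation for time series. Only (A1) involves several sensors, and it requires no summability.

Let $L(u)=\max\{0,\log(1/a(u))\}$, and define

$$
\Lambda(m,n)=\frac1{\log2}\int_m^nL(u)\,\frac{du}u,\qquad \Lambda_n=\Lambda(1,n).
\tag{3}
$$

Then $\Lambda_n\sim\sum_{0\le j\le\log_2n}\log(1/a(2^j))$ and $\Lambda_n/\log n\to\infty$; see (5) below. For $a(u)=a_0u^{-b}$ we have $\Lambda_n\sim(b/2)\log_2n\,\log n$.

The first result does not involve regression. Put

$$
\Delta_n(m,N)=\sup\ \mathbb E\max_{i\le N}\Big|\frac1B\sum_{w=1}^B\varphi_i(\mathbf W_w)-\mathbb E\varphi_i(\mathbf W_1)\Big| .
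$$

The supremum is over all stationary processes satisfying (A1), with values in any measurable space, and all measurable $\varphi_1,\dots,\varphi_N$ with values in $[0,1]$. The case $m=1$ is the ordinary uniform law of large numbers.

**Theorem 3.1** *Let $m=m_n\le n^{1-c}$ for some $c>0$.*

(a) *If $\limsup \log N/\Lambda(m,n)<1$, then $\Delta_n(m,N)\to0$.*

(b) *If $\liminf \log N/\Lambda(m,n)>1$, then $\liminf\Delta_n(m,N)>0$.*

For the regression problem, define

$$
R_n(\eta)=\inf\ \sup\ \mathbb P(D_n>\eta).
$$

The infimum is over all estimators based on $Z_1,\dots,Z_n$, with no restriction on storage or computation. Here and in the statements below, the supremum is over all laws satisfying (A1)–(A4).

**Theorem 3.2**

(a) *Suppose that $\limsup\log N/\Lambda_n<1$. Choose $m\to\infty$ with $\log m=o(\log n)$, and $h\to0$ so slowly that*

$$
h^{-2d-2p}\,m^{-1}\Big(1+\sum_{g\le m}a(g)\Big)\to0 .
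$$

*Then the estimator (2) satisfies $\sup\mathbb P(D_n>\eta)\to0$ for every $\eta>0$.*

(b) *If $\liminf\log N/\Lambda_n>1$, then $R_n(\eta)\to1$ for some $\eta>0$.*

The next theorem describes how the accuracy deteriorates as $N$ approaches the threshold. Write $\nu=(s-|\mathbf k|)/(2s+d)$.

**Theorem 3.3** *Let $a(u)=a_0u^{-b}$ with $b\ge2$. Suppose that $\log N/\Lambda_n\to\theta\in[0,1]$ and $\log m/\log n\to\gamma\in(0,1)$. There are constants $C,c>0$ such that the following hold.*

(a) *If $\gamma^2+\theta<1$, the estimator (2) with $1/h=\lceil m^{1/(2s+d)}\rceil$ satisfies $\sup\mathbb P(D_n>Cm^{-\nu})\to0$.*

(b) *If $\gamma^2+\theta>1$, then $R_n(cm^{-\nu})\to1$.*

Letting $\gamma$ approach $\sqrt{1-\theta}$ from either side gives the minimax exponent.

**Corollary 3.1** *Let $a(u)=a_0u^{-b}$ with $b\ge2$, and let $N=n^{(\theta+o(1))(b/2)\log_2n}$ with $0<\theta<1$. For every $\varepsilon>0$,*

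$$
R_n\big(n^{-\nu\sqrt{1-\theta}+\varepsilon}\big)\to0,\qquad R_n\big(n^{-\nu\sqrt{1-\theta}-\varepsilon}\big)\to1 .
$$

For polynomially many streams the factor $n^\varepsilon$ can be removed.

**Theorem 3.4** *Let $a(u)=a_0u^{-b}$ with $b\ge2$, and let $N\le n^{c_1}$ for some fixed $c_1$. For every $\varepsilon>0$ there are $C_1,C_2$ such that the estimator (2), with $m=\lfloor n/(C_1\log n)\rfloor$ and $1/h=\lceil m^{1/(2s+d)}\rceil$, satisfies*

$$
\limsup_{n\to\infty}\ \sup\ \mathbb P\big(D_n>C_2(\log n/n)^{\nu}\big)\le\varepsilon .
$$

This is the optimal uniform rate of Stone (1982) for one independent sample. The requirement $b\ge2$ does not depend on $c_1$, $d$ or $s$.

Finally, it is essential that (A1) bears on the joint process. Assumptions made stream by stream cannot take one beyond the union bound.

**Proposition 3.1** *Suppose that, in the definition of $R_n$, (A1) is imposed only on each stream separately. If $Na(n)\to\infty$, then $R_n(\eta)\to1$ for some $\eta>0$.*

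The lower bounds in Theorems 3.2 and 3.3 already hold for the loss at one point, with mutually independent sensors and independent uniform design points. They also hold when (A1) is imposed on the maximal correlation coefficients. The theorems do not decide whether consistency is possible when $\log N/\Lambda_n\to1$.

## 4 Applications

### 4.1 A one-pass algorithm

The estimator (2) can be computed without storing the data or the window fits. The deterministic summary of Greenwald and Khanna (2001) reads $B$ numbers once and stores $O(\log B)$ of them. It returns one whose rank is within $B/8$ of the median rank, which is a central value when $B\ge8$.

1. For each sensor and each cube, set $S=0$ and $T=0$, and open one summary for each coefficient.
2. When $Z_t$ arrives, find for each sensor the cube containing $\mathbf X_{t,i}$, and add the corresponding terms of (1) to its $S$ and $T$.
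3. When a window ends, insert the coordinates of each $\tilde\beta_w$ into the summaries, and reset $S$ and $T$.
4. After the last window, read $\widehat\beta$ from the summaries and return (2).

The procedure keeps $O(h^{-d}\log n)$ numbers per sensor, and sensors are processed separately.

### 4.2 Choice of width and bandwidth

When $a(u)=a_0u^{-b}$ with $b\ge2$ and $\theta<1$, Theorem 3.3(a) applies with

$$
(\log m)^2\approx(1-\varepsilon)\Big[(\log n)^2-\frac{2\log2}{b}\log N\Big],\qquad h\approx m^{-1/(2s+d)},
\tag{4}
$$

for any small $\varepsilon>0$. The bandwidth is thus tuned to the width $m$ and not to the length $n$. Rule (4) uses $b$ and $s$, and we do not study data-driven choices.

### 4.3 Many covariates

The streams need not come from different sensors. Suppose that one response is observed with $d_n$ covariates, and that we regress it on every subset of $d$ covariates. This gives $N\le d_n^{\,d}$ streams. If the whole process satisfies (A1) and each subset satisfies (A2)–(A4), Theorem 3.2 shows that all these regressions are consistently estimated whenever $d_n$ grows polynomially, whatever the rate $a$.

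## 5 Proofs

Below, $C$ and $c$ are positive constants that may change between occurrences. They do not depend on $n$, $N$, $m$, $h$ or the law of the process.

By (A1), $L(2u)\le L(u)+C$. Hence $L(n)=O(\log n)$, and $L(u)\ge L(n)-C(1+\log(n/u))$ for $1\le u\le n$. Let $m\le n^{1-c}$. Integrating over $[n^{1-c},n]$ shows that $\Lambda(m,n)/\log n\to\infty$. Integrating over $[ne^{-c'L(n)},n]$, with $c'$ small, shows that $\Lambda(m,n)\ge cL(n)^2$ for large $n$. Together these give

$$
\log n=o(\Lambda(m,n)),\qquad L(n)\sqrt{\log n}=o(\Lambda(m,n)).
\tag{5}
$$

### 5.1 Proof of Theorem 3.1

Part (a) rests on Lemmas 5.1–5.3 and part (b) on Lemma 5.4. The first lemma is known (Dehling and Philipp 1982; Rio 2017, Chap. 6), and we recall short proofs.

**Lemma 5.1**

(a) *Let $z,z'$ be random vectors in the Euclidean unit ball of $\mathbb R^N$, measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. Then*

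$$
|\mathbb E\langle z,z'\rangle-\langle\mathbb Ez,\mathbb Ez'\rangle|\le8\alpha .
$$

(b) *Let $(\xi_t)$ be stationary with values in $[0,1]$ and mixing coefficients $\alpha_\xi$. For integers $\ell,g\ge1$ and $\varepsilon>0$,*

$$
\mathbb P\Big(\frac1\ell\sum_{t=1}^\ell\xi_t-\mathbb E\xi_0>\varepsilon\Big)\le\exp\Big(-\frac{\varepsilon^2\ell}{2g}\Big)+\frac{2\alpha_\xi(g)}\varepsilon .
$$

*Proof* (a) By approximation, we may assume that $z$ equals $z_k$ on $E_k$ and $z'$ equals $z'_l$ on $F_l$, for two finite partitions. Put $c_{kl}=\mathbb P(E_k\cap F_l)-\mathbb P(E_k)\mathbb P(F_l)$. For all signs $\epsilon_k,\epsilon'_l$ we have $|\sum c_{kl}\epsilon_k\epsilon'_l|\le4\alpha$. Grothendieck's inequality states that replacing products of signs by inner products of vectors in the unit ball multiplies such a bound by at most a universal constant. This constant is less than $2$ (Krivine 1979). Hence $|\sum c_{kl}\langle z_k,z'_l\rangle|\le8\alpha$.

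(b) Let $\mathcal F_t=\sigma(\xi_u,u\le t)$, and put

$$
e_t=\mathbb E(\xi_t\mid\mathcal F_{t-g})-\mathbb E\xi_0,\qquad e'_t=\xi_t-\mathbb E(\xi_t\mid\mathcal F_{t-g}).
$$

We have $\mathbb E(e_t)_+=\operatorname{Cov}(\xi_t,\mathbb 1_{\{e_t>0\}})\le\alpha_\xi(g)$. So the average of the $e_t$ exceeds $\varepsilon/2$ with probability at most $2\alpha_\xi(g)/\varepsilon$.

Along each residue class modulo $g$, the $e'_t$ are martingale differences with conditional range at most $1$. Hölder's inequality and Hoeffding's lemma give $\mathbb E\exp(\lambda\sum_{t\le\ell}e'_t)\le\exp(g\ell\lambda^2/8)$. So their average exceeds $\varepsilon/2$ with probability at most $\exp(-\varepsilon^2\ell/(2g))$. ∎

**Lemma 5.2** *Let $q\ge1$ and $\lambda>0$. Let $x,y\in\mathbb R_+^N$ satisfy $\|x\|_q=\|y\|_q=1$ and $\sum_i(x_iy_i)^{q/2}\le e^{-\lambda}$. Then*

$$
\Big\|\frac{x+y}2\Big\|_q^q\le3\exp\Big(-\lambda+\frac{\lambda^2}{2q}\Big).
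$$

*Proof* Put $t=\lambda/q$. If $\min(x_i,y_i)\ge e^{-2t}\max(x_i,y_i)$, then

$$
(x_i+y_i)/2\le\cosh(t)\sqrt{x_iy_i}.
$$

Otherwise,

$$
(x_i+y_i)/2\le\cosh(t)\,e^{-t}\max(x_i,y_i).
$$

The sum of the $q$-th powers is therefore at most $\cosh(t)^q(e^{-\lambda}+2e^{-\lambda})$. Finally, $\cosh t\le e^{t^2/2}$. ∎

The next lemma is the central step.

**Lemma 5.3** *For each $\varepsilon\in(0,1/2)$ there is $\delta>0$ with the following property. Let $(\xi_t)_{t\in\mathbb Z}$ be stationary with values in $[0,1]^N$ and mixing coefficients $\alpha_\xi$. Let $\ell_0,J\ge1$ be integers and put $\ell_j=2^j\ell_0$. For $0\le j<J$, let $g_j\ge1$ be integers and $L_j$ real numbers, with sum $\Lambda=\sum_{j<J}L_j$. Suppose that*

$$
\frac1\delta\le L_j\le\delta\Lambda,\qquad \alpha_\xi(g_j)\le e^{-L_j},\qquad \frac{g_j}{\ell_j}\le\frac\delta{J+L_j},\qquad \log(2N)\le(1-\varepsilon)\Lambda .
\tag{6}
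$$

*Then, for every integer $B\ge\ell_J/\varepsilon$,*

$$
\mathbb E\max_{i\le N}\Big|\frac1B\sum_{t=1}^B\xi_{t,i}-\mathbb E\xi_{0,i}\Big|\le3\varepsilon .
$$

*Proof* Append the coordinates $1-\xi_{t,i}$. There are now $2N$ coordinates, and only upper deviations need to be bounded. Put

$$
c_\varepsilon=\frac2\varepsilon\log\frac4\varepsilon,\qquad q=\frac\Lambda{c_\varepsilon},\qquad H=(2N)^{1/q}\le e^{c_\varepsilon}.
$$

We take $\delta\le\varepsilon^2/2$ with $\delta(c_\varepsilon+\log3)\le\varepsilon/4$, and reduce it once more at the end. Since $\Lambda\ge\delta^{-2}$, we have $q\ge1$.

For a finite interval $I\subset\mathbb Z$, define

$$
x_i(I)=\Big(\frac1{|I|}\sum_{t\in I}\xi_{t,i}-\mathbb E\xi_{0,i}-\varepsilon\Big)_+,\qquad U(I)=\|x(I)\|_q\in[0,H].
$$

Define also the profile $z_i(I)=(x_i(I)/U(I))^{q/2}$, with $z(I)=0$ if $U(I)=0$. Its Euclidean norm is at most $1$. Let $u_j=\mathbb EU(I)$ and $v_j=\mathbb EU(I)^2$ for $|I|=\ell_j$.

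Fix $j<J$. Let $I_1,I_2$ be consecutive intervals of length $\ell_j$, and put $I=I_1\cup I_2$ and $I_3=I_2+g_j$. Write $U_k=U(I_k)$ and $\gamma_j=g_j/\ell_j$. By (6), $\sum_j\gamma_j\le\delta$.

*Step 1: at most scales the two halves have similar norms.* By convexity,

$$
U(I)\le\tfrac12\|x(I_1)+x(I_2)\|_q\le\tfrac12(U_1+U_2).
\tag{7}
$$

Hence $v_{j+1}\le v_j-\mathbb E(U_1-U_2)^2/4$. With $d_j=\mathbb E|U_1-U_2|$, summation gives

$$
\sum_{j<J}d_j^2\le4H^2 .
\tag{8}
$$

Also, averages over $I_2$ and $I_3$ differ by at most $\gamma_j$, so

$$
\|x(I_2)-x(I_3)\|_q\le H\gamma_j .
\tag{9}
$$

*Step 2: the profiles are nearly orthogonal.* By Lemma 5.1(b) and (6), $\mathbb P(z_i(I_1)\ne0)\le3e^{-L_j}/\varepsilon$ for each $i$. The Cauchy–Schwarz inequality gives

$$
\|\mathbb Ez(I_1)\|_2^2\le\sum_i\mathbb P(z_i(I_1)\neq0)\,\mathbb Ez_i(I_1)^2\le3e^{-L_j}/\varepsilon .
$$

By stationarity and Lemma 5.1(a), $\mathbb E\langle z(I_1),z(I_3)\rangle\le(8+3/\varepsilon)e^{-L_j}$. This inner product is nonnegative. By Markov's inequality, the event

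$$
G=\big\{\langle z(I_1),z(I_3)\rangle\le e^{-(1-\varepsilon/4)L_j}\big\}
$$

satisfies $\mathbb P(G^c)\le\zeta:=(8+3/\varepsilon)e^{-\varepsilon/(4\delta)}$.

*Step 3: contraction.* Put $y=L_j/q$ and $\kappa_j=(1-\varepsilon/2)y$. By (6), $y\le\delta c_\varepsilon<1$ and $1/q\le\delta y$. Suppose that $G$ holds and $U_1U_3>0$. Lemma 5.2 gives

$$
\frac12\Big\|\frac{x(I_1)}{U_1}+\frac{x(I_3)}{U_3}\Big\|_q\le\exp\Big(-\big(1-\tfrac\varepsilon4\big)y+\frac{y^2}2+\frac{\log3}q\Big)\le1-\kappa_j .
$$

The last inequality uses $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and the choice of $\delta$.

The vector $x(I_1)+x(I_3)$ equals $\min(U_1,U_3)$ times the sum of the two unit vectors above, plus a vector of norm $|U_1-U_3|$. Therefore

$$
\tfrac12\|x(I_1)+x(I_3)\|_q\le\tfrac12(U_1+U_3)-\kappa_j\min(U_1,U_3)\mathbb 1_G .
$$

Outside $G$, or when $U_1U_3=0$, this is the triangle inequality, so it always holds. By (9), $\min(U_1,U_3)\ge U_1-|U_1-U_2|-H\gamma_j$. Taking expectations and using (7) and (9), we obtain

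$$
u_{j+1}\le(1-\kappa_j)u_j+\kappa_j(d_j+H\zeta)+2H\gamma_j .
\tag{10}
$$

*Step 4: iteration.* We have $\sum_j\kappa_j=(1-\varepsilon/2)c_\varepsilon$ and $\sum_j\kappa_j^2\le\delta c_\varepsilon^2$. Iterate (10) from $u_0\le H$, and apply the Cauchy–Schwarz inequality with (8). This gives

$$
u_J\le He^{-(1-\varepsilon/2)c_\varepsilon}+e^{c_\varepsilon}\big(2c_\varepsilon\sqrt\delta+c_\varepsilon\zeta+2\delta\big).
$$

By the last condition in (6), $H\le e^{(1-\varepsilon)c_\varepsilon}$. So the first term is at most $e^{-\varepsilon c_\varepsilon/2}=\varepsilon/4$. The second is at most $\varepsilon/2$ when $\delta$ is small enough in terms of $\varepsilon$ alone. Thus $u_J\le\varepsilon$.

The largest deviation on an interval $I$ is at most $\varepsilon+U(I)$. Its expectation is therefore at most $2\varepsilon$ when $|I|=\ell_J$. To conclude, split $\{1,\dots,B\}$ into intervals of length $\ell_J$ and a remainder of at most $\varepsilon B$ points. ∎

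*Proof of Theorem 3.1(a).* Take any $\varepsilon\in(0,1/2)$ with $\limsup\log N/\Lambda(m,n)<1-\varepsilon$, and let $\delta$ be given by Lemma 5.3. The process $\xi_w=(\varphi_i(\mathbf W_w))_{i\le N}$ is stationary, and for $g\ge2$,

$$
\alpha_\xi(g)\le\alpha((g-1)m+1)\le a(gm/2).
\tag{11}
$$

Put $\lambda=\lceil\log n\rceil$ and choose

$$
\ell_0=2\lambda^3,\qquad g_j=2^{j+1}\lambda,\qquad L_j=L(2^j\lambda m).
$$

Let $J$ be the largest integer with $2^J\ell_0\le\varepsilon B$. For large $n$ we have $1\le J=O(\log n)$ and $2^{J-1}\lambda m\ge\varepsilon n/(16\lambda^2)$. Since $L$ is nondecreasing,

$$
\Lambda=\sum_{j<J}L_j\ge\Lambda(\lambda m/2,\,2^{J-1}\lambda m)\ge\Lambda(m,n)-CL(n)\log\lambda=(1-o(1))\Lambda(m,n),
$$

where the last step uses (5).

We now check (6) for large $n$. The first condition holds because $L(\lambda)\le L_j\le L(n)=o(\Lambda)$ and $L(\lambda)\to\infty$. The second follows from (11). The third holds because $g_j/\ell_j=\lambda^{-2}$ and $J+L_j=O(\lambda)$. The fourth follows from the choice of $\varepsilon$. Hence $\limsup\Delta_n(m,N)\le3\varepsilon$, and $\varepsilon$ may be arbitrarily small. ∎

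We turn to the lower bound. For a stationary process, let $\rho(g)$ be the supremum of the correlations between square integrable functions of the past $(t\le0)$ and of the future $(t\ge g)$. We use two standard facts. First, $\alpha(g)\le\rho(g)$. Second, for a vector of mutually independent processes, $\rho(g)$ is the maximum of the coefficients of the components (Csáki and Fischer 1963; see Bradley 2005, Sect. 5).

Let $(O_t)$ be a stationary process with values in $\{0,1\}$, and let $P,Q$ be two probability laws. The *sensor driven by* $(O,P,Q)$ is the process whose terms are independent given $O$, with law $P$ when $O_t=0$ and law $Q$ when $O_t=1$. We call the times with $O_t=1$ outages.

**Lemma 5.4** *For each $\varepsilon\in(0,1)$ there are $m_0$ and $C$ such that, for all integers $n\ge m\ge m_0$, some stationary process $(O_t)$ has the following properties.*

(a) *$\mathbb P(O_0=1)\le1/2$, and*

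$$
\omega:=\mathbb P(O_1=\dots=O_n=1)\ge\exp\big(-(1+\varepsilon)\Lambda(m,n)-CL(n)\big).
$$

(b) *Whenever $Q\ll P$ and $\int(dQ/dP)^2dP\le1+1/m$, the sensor driven by $(O,P,Q)$ satisfies $\rho(g)\le a(g)$ for all $g\ge1$.*

*Proof* We take $m_0$ large, and in particular such that $m_0\ge2$ and $a(m_0/2)\le1/e$. Put $A(u)=(1+\varepsilon)L(u)/\log2$ and, for integers $u,\ell\ge1$ and $g\ge0$,

$$
\tau(u)=\frac{a(m)^3}m\exp\Big(-\int_m^{\max(u,m)}A(x)\frac{dx}x\Big),\qquad \pi_\ell=\tau(\ell)-\tau(\ell+1),\qquad\bar\tau(g)=\sum_{u>g}\tau(u).
$$

With $b_0=\log_2(1/c_0)$, (A1) gives $a(u)\ge c_0a(m)(m/u)^{b_0}$ for $u\ge m$. For large $m_0$ we have $A(m)\ge3b_0+2$, and then $\tau(u)\le Ca(u)^3m/u^2$ for $u\ge m$. Consequently,

$$
\bar\tau(g)\le Ca(\max(g,m))^3 .
\tag{12}
$$

In particular we may assume that $\bar\tau(0)\le1/2$.

Mark the finite intervals of $\mathbb Z$ independently, an interval of $\ell$ points being marked with probability $\pi_\ell$. Let $O_t=1$ if $t$ belongs to a marked interval.

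The expected number of marked intervals containing $\{1,\dots,n\}$ is

$$
\sum_{\ell\ge n}(\ell-n+1)\pi_\ell=\bar\tau(n-1)\le1/2 .
$$

The same computation for one point gives $\mathbb P(O_0=1)\le\bar\tau(0)\le1/2$. Moreover,

$$
\omega\ge1-e^{-\bar\tau(n-1)}\ge\tfrac12n\tau(2n)\ge\tfrac12a(m)^3e^{-(1+\varepsilon)\Lambda(m,2n)} .
$$

Since $a(m)^3\ge e^{-3L(n)}$ and $\Lambda(m,2n)\le\Lambda(m,n)+L(2n)$, part (a) follows.

For (b), fix $g\ge1$. Let $f$ and $f'$ be functions of the sensor's past and future, each with mean $0$ and variance $1$.

*Step 1: reduction to two integer variables.* Let $U$ be the largest $u\ge1$ such that a marked interval containing $0$ starts at $1-u$. Let $V$ be the largest $v\ge1$ such that a marked interval containing $g$ ends at $g+v-1$. Each is set to $0$ if there is no such interval, and both are almost surely finite.

The past of $O$ is determined by $U$ and the marks inside $(-\infty,-1]$. Its future is determined by $V$ and the marks inside $[g+1,\infty)$. These two families of marks and the pair $(U,V)$ are mutually independent. Hence

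$$
\operatorname{Cov}(f,f')=\operatorname{Cov}(F(U),G(V)),\qquad F(u)=\mathbb E(f\mid U=u),\quad G(v)=\mathbb E(f'\mid V=v).
$$

We have $\mathbb P(U=0)\ge1/2$. For $u\ge1$,

$$
\mathbb P(U=u)\ge(1-e^{-\tau(u)})(1-\bar\tau(0))\ge\tau(u)/4 .
$$

Since $\mathbb EF(U)^2\le1$, it follows that $\sum_{u\ge1}\tau(u)F(u)^2\le4$.

*Step 2: short outages cannot be seen.* Let $1\le u\le m$, and condition on the marks inside $(-\infty,-1]$. The laws of the sensor's past given $U=u$ and given $U=0$ are then product measures. They differ in at most $m$ factors, where $Q$ replaces $P$. Their likelihood ratio has second moment at most $(1+1/m)^m\le e$. By the Cauchy–Schwarz inequality,

$$
F(u)^2\le e\,\mathbb E(f^2\mid U=0)\le2e .
$$

*Step 3: only intervals that cross the gap matter.* Write $U=\max(U',U'')$ and $V=\max(V',V'')$. Here $U''$ and $V''$ are computed from the marked intervals containing both $0$ and $g$, and $U'$ and $V'$ from the others. Then $U'$, $V'$ and $(U'',V'')$ are independent. Put

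$$
F_1(u)=\mathbb EF(\max(U',u))-\mathbb EF(U'),
$$

and define $G_1$ in the same way. Then $F_1(0)=G_1(0)=0$ and

$$
\operatorname{Cov}(f,f')=\operatorname{Cov}(F_1(U''),G_1(V'')).
$$

Since $\mathbb P(U''=0)\,\mathbb EF(U')^2\le\mathbb EF(U)^2\le1$, we have $|F_1(u)|\le|F(u)|+\sqrt2$. Steps 1 and 2 now give

$$
\sum_{u\ge1}\tau(u)F_1(u)^2\le10,\qquad|F_1(u)|\le4\quad\text{for }u\le m .
\tag{13}
$$

The same bounds hold for $G_1$.

For $u,v\ge1$, let $\ell=u+v+g-1$ be the number of points in $[1-u,\,g+v-1]$. Union bounds give

$$
\mathbb P(U''=u)\le\tau(u+g),\qquad\mathbb P(U''=u,V''=v)\le\pi_\ell+\tau(u+g)\tau(v+g).
$$

The last term accounts for two distinct marked intervals. By (13) and the Cauchy–Schwarz inequality,

$$
\sum_u\tau(u+g)|F_1(u)|\le\sqrt{10\bar\tau(g)},
$$

and likewise for $G_1$. So the product of the means and the terms $\tau(u+g)\tau(v+g)$ contribute at most $20\bar\tau(g)$ to the covariance. Since $\sum_{u\ge1}\pi_\ell=\tau(v+g)$, the terms $\pi_\ell$ with $u\le m$ contribute at most $4\sqrt{10\bar\tau(g)}$. The same is true of those with $v\le m$. Thus

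$$
|\operatorname{Cov}(f,f')|\le C\sqrt{\bar\tau(g)}+\sum_{u,v>m}\pi_\ell\,|F_1(u)G_1(v)| .
\tag{14}
$$

*Step 4: long outages are hidden by shorter ones.* Let $u,v>m$. Since $A$ is nondecreasing, $\pi_\ell\le\tau(\ell)A(\ell+1)/\ell$ and

$$
\log\frac{\tau(u)}{\tau(\ell)}=\int_u^\ell A(x)\frac{dx}x\ge A(\ell/4)\min\{\log(\ell/u),\log4\}.
$$

The same bound holds with $v$ in place of $u$. As $uv\le\ell^2/4$, the two minima add up to at least $\log4$. Therefore

$$
\frac{\tau(\ell)}{\sqrt{\tau(u)\tau(v)}}\le2^{-A(\ell/4)}=a(\ell/4)^{1+\varepsilon}.
$$

By (A1), and because $\ell\ge\max(m,g)$,

$$
A(\ell+1)\,a(\ell/4)^{1+\varepsilon}\le Ca(\ell)^{1+\varepsilon/2}\le Ca(m)^{\varepsilon/2}a(g).
$$

It follows that

$$
\pi_\ell\le Ca(m)^{\varepsilon/2}a(g)\,\frac{\sqrt{\tau(u)\tau(v)}}{u+v}.
$$

Hilbert's inequality states that the matrix $(1/(u+v))_{u,v\ge1}$ is a bounded operator on square summable sequences. Combining it with (12)–(14), we get

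$$
|\operatorname{Cov}(f,f')|\le C\big(a(m)^{1/2}+a(m)^{\varepsilon/2}\big)a(g).
$$

This is at most $a(g)$ when $m_0$ is large. ∎

*Proof of Theorem 3.1(b).* Choose $\varepsilon\in(0,1)$ such that $\log N\ge(1+2\varepsilon)\Lambda(m,n)$ for large $n$. Apply Lemma 5.4 with $m'=\max(m,m_0)$ in place of $m$. By (5), $N\omega\to\infty$.

Let $Q=\mathcal N(0,1)$ and $P=\mathcal N(\mu,1)$ with $\mu=(2m')^{-1/2}$. Then $\int(dQ/dP)^2dP=e^{\mu^2}\le1+1/m'$. Take $N$ independent sensors driven by $(O,P,Q)$, each with its own copy of $O$. By tensorization, the joint process satisfies (A1).

Let $\varphi_i$ be the indicator that the readings of sensor $i$ in the window have a positive sum. The standard normal distribution function $\Phi$ is concave on $[0,\infty)$, and $\mathbb P(O_0=0)\ge1/2$. Hence

$$
\mathbb E\varphi_i(\mathbf W_1)-\tfrac12\ge\tfrac12\big(\Phi(\mu\sqrt m)-\tfrac12\big)\ge\tfrac12\big(\Phi((2m_0)^{-1/2})-\tfrac12\big)>0 .
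$$

With probability $1-(1-\omega)^N\to1$, some sensor is in outage at all times $1,\dots,n$. Given the outage processes, the $B$ indicators of the first such sensor are independent fair coins. Their average tends to $1/2$ in probability, which proves the claim. ∎

### 5.2 Proofs of Theorems 3.2 and 3.3

The upper bounds need only a second moment estimate within one window.

**Lemma 5.5** *Assume (A1)–(A4), and put*

$$
\sigma^2=\frac1{mh^{2d}}\Big(h^d+\sum_{g=1}^m\min\{h^{2d},a(g)\}\Big).
$$

*There are $c,C>0$ such that, if $\sigma\le c$, the estimator (2) satisfies*

$$
\mathbb P\big(D_n>Ch^{-|\mathbf k|}(h^s+\sigma)\big)\le\tfrac{16}3\,\Delta_n(m,Nh^{-d}).
$$

*Proof* Fix a sensor $i$ and a cube. Each entry of $S_w$ and of $T_w-S_w\beta$ is $h^{-d}$ times an average of $m$ variables. These variables are bounded by $C$ and vanish unless $\mathbf X_{t,i}$ lies in the cube. By (A2), their variance is at most $Ch^d$. By (A1)–(A3), their covariance at lag $g$ is at most $C\min\{h^{2d},a(g)\}$ in absolute value. So each entry has variance at most $C\sigma^2$.

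By (A2), $\mathbb ES_w$ dominates the positive definite matrix $M^{-1}\int K\mathbf v\mathbf v^{\mathsf T}$. By (A4) and Taylor's formula, $\|\mathbb E(T_w-S_w\beta)\|_\infty\le Ch^s$. When $S_w$ is invertible, $\tilde\beta_w-\beta=S_w^{-1}(T_w-S_w\beta)$. For $\sigma\le c$, Chebyshev's inequality therefore gives

$$
\mathbb P\big(\|\tilde\beta_w-\beta\|_\infty>C(h^s+\sigma)\big)\le1/16 .
$$

Call the window *bad* for this sensor and cube if this event occurs. There are $Nh^{-d}$ such indicators, and each is a function of $\mathbf W_w$. By Markov's inequality, outside an event of probability at most $\frac{16}3\Delta_n(m,Nh^{-d})$, fewer than $B/4$ windows are bad for every sensor and cube.

In that case each central value lies between two values coming from good windows. Hence $\|\widehat\beta-\beta\|_\infty\le C(h^s+\sigma)$ for every sensor and cube. Taylor's formula for $\partial^{\mathbf k}r_i$ then gives $D_n\le Ch^{-|\mathbf k|}(h^s+\sigma)$. ∎

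*Proof of Theorem 3.2(a).* The condition on $h$ implies that $h^{-p}\sigma\to0$, and that $h^{-d}\le n$ for large $n$. Since $L$ is nondecreasing, $\Lambda(1,m)/\Lambda_n\le\log m/\log n\to0$. Together with (5), this gives

$$
\limsup\frac{\log(Nh^{-d})}{\Lambda(m,n)}<1 .
$$

The result follows from Theorem 3.1(a) and Lemma 5.5. ∎

*Proof of Theorem 3.3(a).* Because $b\ge2$, splitting the sum at $g=h^{-d}$ gives $\sum_g\min\{h^{2d},a(g)\}\le Ch^d$. Thus $\sigma^2\le C/(mh^d)$, and

$$
h^{-|\mathbf k|}(h^s+\sigma)\le Cm^{-\nu}.
\tag{15}
$$

By (3), $\Lambda(m,n)/\Lambda_n\to1-\gamma^2$, while $\log(Nh^{-d})/\Lambda_n\to\theta<1-\gamma^2$. Theorem 3.1(a) and Lemma 5.5 apply again. ∎

Both lower bounds follow from the next lemma.

**Lemma 5.6** *Let $\varepsilon$, $m$, $n$ and $\omega$ be as in Lemma 5.4. There is $c>0$, depending only on $d$, $s$, $M$ and $\mathbf k$, such that*

$$
R_n(cm^{-\nu})\ge1-(1-\omega/2)^N .
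$$

*Proof* Let $\psi$ be a smooth function supported in $[-1/2,1/2]^d$ with $\partial^{\mathbf k}\psi(0)=1$. Let $\mathbf x_0$ be the centre of $[0,1]^d$, and put

$$
h=m^{-1/(2s+d)},\qquad\phi(\mathbf x)=c_2h^s\psi\big((\mathbf x-\mathbf x_0)/h\big).
$$

Let $Q$, $P_+$ and $P_-$ be laws under which $\mathbf X$ is uniform and $Y\in\{-1,1\}$, with regression functions $0$, $\phi$ and $-\phi$ respectively. For small $c_2$, the function $\phi$ satisfies (A4), $|\phi|\le1/2$, and

$$
\int\Big(\frac{dQ}{dP_\pm}\Big)^2dP_\pm=\int_{[0,1]^d}\frac{d\mathbf x}{1-\phi(\mathbf x)^2}\le1+\frac1m .
$$

Given signs $\epsilon_1,\dots,\epsilon_N$, take independent sensors, the $i$-th being driven by $(O,P_{\epsilon_i},Q)$. Lemma 5.4 and tensorization give (A1). The design points are independent and uniform, so (A2) and (A3) hold. The regression function is $r_i=\epsilon_i\mathbb P(O_0=0)\phi$, so (A4) holds too, and

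$$
\epsilon_i\,\partial^{\mathbf k}r_i(\mathbf x_0)\ge c_2m^{-\nu}/2 .
$$

An estimator with $D_n\le c_2m^{-\nu}/4$ therefore determines all the signs.

Let $\mu_+$ and $\mu_-$ be the two possible laws of the $n$ observations of one sensor. Both dominate $\omega Q^{\otimes n}$. If the signs are independent and uniform, the probability of finding all of them is at most

$$
\Big(\frac12\int\max(d\mu_+,d\mu_-)\Big)^N=\Big(1-\frac12\int\min(d\mu_+,d\mu_-)\Big)^N\le(1-\omega/2)^N .
$$

Hence some choice of signs makes the estimator fail with the stated probability. ∎

*Proof of Theorems 3.2(b) and 3.3(b).* For Theorem 3.2(b), choose $\varepsilon\in(0,1)$ with $\log N\ge(1+2\varepsilon)\Lambda_n$ for large $n$, and take $m=m_0$. For Theorem 3.3(b), keep the given $m$. Since $\Lambda(m,n)/\Lambda_n\to1-\gamma^2<\theta$, we can choose $\varepsilon\in(0,1)$ with $\log N\ge(1+2\varepsilon)\Lambda(m,n)$ for large $n$. In both cases Lemma 5.4(a) and (5) give $N\omega\to\infty$, and Lemma 5.6 completes the proof. ∎

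### 5.3 Proof of Theorem 3.4

It is enough to obtain the bound $16\varepsilon$ for each $\varepsilon\in(0,1/2)$. Let $\delta$ be given by Lemma 5.3. Fix an integer $J\ge1/\delta$ with $(1-\varepsilon)J\ge c_1+2$, and put $C_1=2^{J+2}/(\delta\varepsilon)$.

We apply Lemma 5.3 to $Nh^{-d}$ functions of the windows, with

$$
g_j=2,\qquad L_j=\log n,\qquad\ell_0=\lceil2(J+\log n)/\delta\rceil .
$$

For large $n$ we have $Nh^{-d}\le n^{c_1+1}$, and (11) gives $\alpha_\xi(2)\le a(m)\le1/n$. So (6) holds. Also $B\ge C_1\log n-1\ge\ell_J/\varepsilon$ for large $n$. Hence $\Delta_n(m,Nh^{-d})\le3\varepsilon$. The result follows from Lemma 5.5 and (15). ∎

### 5.4 Proof of Proposition 3.1

We repeat the proof of Lemma 5.6 with $m=1$ and a different outage process. Mark only the intervals of $2n$ points, each with probability $a(2n)/(6n)$. For large $n$, this gives $\mathbb P(O_0=1)\le1/2$ and $\omega\ge a(2n)/12$.

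The past and future of a sensor become independent when the marked intervals containing both $0$ and $g$ are erased. No such interval exists if $g\ge2n$. Otherwise one exists with probability at most $a(2n)/3$. Erasing them changes each of the three probabilities in the definition of $\alpha(g)$ by at most this amount. So each sensor satisfies $\alpha(g)\le a(g)$ for all $g\ge1$.

Finally, $N\omega\ge c_0Na(n)/12\to\infty$, and the conclusion follows as in Lemma 5.6. ∎
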